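# Auctions for a Fixed Number of Complementary Wireless Resource Types: Subadditivity Within Each Type Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), a base station allocates resources of several types, such as sub-channels and antennas, and one type is useless without the other. Guarantees for complement-free auctions therefore do not apply. We consider $m$ distinct resource units of $k$ types, with $k$ fixed. Valuations are monotone and subadditive in each type when the other types are held fixed. Complementarity across types is unrestricted. Let $\rho_k=2^k(2^k-1)/k$, so that $\rho_2=6$. For independent valuations, every Bayes–Nash equilibrium of separate first-price auctions obtains at least $1/\rho_k$ of the optimal expected welfare. With demand queries, a randomized algorithm approaches the ratio $\rho_k$ in expected polynomial time, whereas any constant ratio below $2^k$ requires exponential communication. We also give a universally truthful, individually rational mechanism with ratio $O((\log\log m)^{k+1})$ that asks each user at most one value or demand query. For FL with a hard deadline, we derive guarantees against a benchmark whose model updates are larger by a constant factor.

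## I. Introduction

Mobile users spend energy on FL, so the base station (BS) has to reward them. It also has to divide its radio resources among them. Le *et al.* [1] combine these tasks in an auction for sub-channels and antennas. They seek a truthful, individually rational and efficient mechanism with provably high social welfare. Their model treats units of the same type as identical, and their stated approximation ratio depends on the submitted bids.

Under fading, a user cares which sub-channels and antennas it receives. The market is then a combinatorial auction with $m$ distinct units. For arbitrary valuations, polynomial communication cannot achieve a ratio much better than $\sqrt m$ [2]. The usual remedy is to assume subadditivity, $v(S\cup T)\le v(S)+v(T)$. This assumption fails in the market of [1], where the set of all sub-channels and the set of all antennas are each worth zero.

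The uplink rate does, however, have diminishing returns in each resource separately. We ask whether subadditivity within each type is enough for good auctions. Applying the one-type theory to each type in turn does not settle this. The same competitors take both sub-channels and antennas, so a user's losses are correlated. It may win useful sub-channels exactly when it loses the matching antennas.

We show that the assumption is enough. For a fixed number $k$ of types and monotone, type-wise subadditive valuations (Definition 1), our contributions are the following.

- **Separate auctions.** With independent valuations, simultaneous first-price auctions have Bayesian price of anarchy at most $\rho_k=2^k(2^k-1)/k$ (Theorem 1).
- **Winner selection.** With demand queries, welfare can be approximated within $\rho_k+\epsilon$ in expected polynomial time (Theorem 2). The ratio $2^k-\epsilon$ requires exponential communication (Theorem 3). The optimal ratio is thus $2^{\Theta(k)}$, and it lies between 4 and 6 for two types.
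- **Truthfulness.** A universally truthful, individually rational mechanism achieves ratio $O((\log\log m)^{k+1})$ with value and demand queries and no prior information (Theorem 4). The hidden constant is $2^{O(k^2)}$.
- **Deadlines.** For the latency and energy model of [1] with distinct units, we prove equilibrium and truthful guarantees against benchmarks with larger model updates, under stated assumptions on the rate (Corollary 1).

To our knowledge, the best earlier algorithmic and truthful ratios covering this whole class were the $O(\sqrt m)$ bounds for arbitrary valuations, even for two types.

Section II reviews earlier work and Section III gives the model. Section IV treats bidding, and Section V treats winner selection and payments. Section VI covers deadlines, and Section VII concludes.

## II. Related Works

For arbitrary valuations, there is a universally truthful $O(\sqrt m)$-approximation [3]. Krysta, Telelis and Ventre [4] obtain much better guarantees for a constant number of goods, each with identical copies.

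For subadditive valuations, Feige [5] gave a 2-approximation, which is optimal [6]. Feldman, Fu, Gravin and Lucier [7] bounded the price of anarchy of first-price auctions by 2. Assadi, Kesselheim and Singla [8] gave a truthful $O((\log\log m)^3)$-approximation. Rubinstein and Singla [9] recently obtained $O(\log\log m)$ for the XOS subclass. Our Theorems 1–3 recover the constant 2 at $k=1$. At $k=2$, Theorem 4 attains the order of [8] in the presence of complements.

Sun and Yang [10] study substitutes within two groups and complements across them, under a much stronger gross-substitutes condition. Other work bounds the size of complementarities through hypergraph rank [11], the MPH-$d$ hierarchy [12], or superadditive width [13]. In particular, [12] gives approximation ratio $d+1$ and price of anarchy $2d$ for MPH-$d$. None of these parameters is bounded on our class. The superadditive width of "number of sub-channels times number of antennas" is at least $m/2$, and Proposition 1 rules out a constant-factor approximation by any constant MPH level.

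Our proofs build on several known ideas.

- Bidding a sample of the competing prices is due to [7]. Self-consistent random scores appear in Correa and Cristi [14] and MacRury *et al.* [15].
- The truthful mechanism follows the scheme of [8], with trial rounds and one random binding round. It uses backtracking as in noisy binary search [16].
- Lemma 5 adapts Valiant's amplification [17], viewed as a protocol in the manner of Karchmer and Wigderson [18].
- Theorem 3 adapts the constructions of [2] and [6].

The main new steps are Lemmas 2 and 5, which handle arbitrarily correlated losses across types.

## III. System Model

### A. Resources and Valuations

There are $N$ users and a set $M=M_1\sqcup\dots\sqcup M_k$ of $m$ units, where $M_j$ contains the units of type $j$. A *valuation* is a monotone function $v:2^M\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$.

**Definition 1.** A valuation is *type-wise subadditive* if, for every $j$, all $A,B\subseteq M_j$ and all $C\subseteq M\setminus M_j$,
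$$v(A\cup B\cup C)\le v(A\cup C)+v(B\cup C).\tag{1}$$

The class contains all subadditive valuations. It also contains $\prod_j f_j(S\cap M_j)$ and $\min_j f_j(S\cap M_j)$ for subadditive valuations $f_j$. It is closed under sums, maxima, and nondecreasing concave transformations that fix zero.

We use (1) through the following consequence. A *split* of $S$ assigns to each binary string $u$ of length $j-1$, for $1\le j\le k$, two sets $X_{u0},X_{u1}$ with union $S\cap M_j$. Its *leaves* are
$$X(a)=X_{a_1}\cup X_{a_1a_2}\cup\dots\cup X_{a_1\cdots a_k},\qquad a\in\{0,1\}^k.$$

**Lemma 1.** *If $v$ is type-wise subadditive, every split of $S$ satisfies $v(S)\le\sum_a v(X(a))$.*

*Proof.* For a string $u$ of length $j$, let $S_u$ be the union of $X_{u_1},\dots,X_{u_1\cdots u_j}$ and $S\cap(M_{j+1}\cup\dots\cup M_k)$. For $j<k$, (1) gives $v(S_u)\le v(S_{u0})+v(S_{u1})$. Apply this repeatedly, starting from the empty string. ∎

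The lemma holds for every ordering of the types.

We next compare the class with MPH-$d$. An MPH-$d$ function is a maximum of functions $S\mapsto\sum_{T\subseteq S,\,|T|\le d}\omega_T$ with all $\omega_T\ge0$.

**Proposition 1.** *For $k=2$ and infinitely many $m$, there is a type-wise subadditive $v$ with the following property. If $g\le v\le\alpha g$ for a finite $\alpha$, then $g$ is not subadditive. If moreover $g$ is MPH-$d$, then $\max(d,\alpha)=\Omega((\log m/\log\log m)^2)$.*

*Proof.* Let $Q$ be prime, let $t=\lceil\sqrt Q\rceil$, and let $M_1,M_2$ be copies of $\mathbb F_Q^t\setminus\{0\}$. Let $f(A)$ be the least number of sets of the form $\{x:z\cdot x\ne0\}$ that cover $A$. Put $v(S)=f(S\cap M_1)f(S\cap M_2)$.

Fewer than $t$ linear forms have a common nonzero root, so $v(M)=t^2\ge Q$. Since $v(M_1)=v(M_2)=0$, the function $g$ is not subadditive.

Choose $z$ uniformly, and let $Y$ contain the units $x$ of both types with $z\cdot x\neq0$. Then $v(Y)\le1$, and each unit is missing from $Y$ with probability $1/Q$. If $d\le Q/2$, a union bound gives $1\ge\mathbb E\,g(Y)\ge g(M)/2$, so $\alpha\ge Q/2$. Finally, $Q=\Theta((\log m/\log\log m)^2)$. ∎

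### B. Communication Model

Let $M_1$ be the sub-channels and $M_2$ the antennas. User $i$ has gain $h_{ixy}\ge0$ on sub-channel $x$ at antenna $y$. With power budget $p$, bandwidth $W$, noise density $N_0$ and maximum-ratio combining, its rate is
$$\mathrm{rate}_i(p;S)=\max_{p_x\ge0,\ \sum_x p_x\le p}\ \sum_{x\in S\cap M_1}W\log_2\Big(1+\frac{p_x}{WN_0}\sum_{y\in S\cap M_2}h_{ixy}\Big).\tag{2}$$
For equal gains and $A$ antennas, this is the formula of [1] with array gain $A$ in place of $A-1$.

The rate is type-wise subadditive. For sub-channels, restrict the optimal powers to each part. For antennas, use $\log(1+s+t)\le\log(1+s)+\log(1+t)$. This particular function is also MPH-2, but Theorems 1–4 do not depend on its form.

### C. Auction Model

User $i$ has a private valuation $v_i$, and its utility is its value minus the price of its bundle. In FL, $v_i(S)$ is the BS's satisfaction with the user's training minus the user's energy cost. As in [1], the BS pays the satisfaction less the price of the resources.

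The welfare of disjoint bundles $S_1,\dots,S_N$ is $\sum_iv_i(S_i)$. It equals total user utility plus the sum of the prices, which we call revenue. We write $\mathrm{OPT}$ for the maximum welfare and $(O_i)$ for an optimal allocation.

A *value query* asks for $v_i(S)$. A *demand query* gives prices $q_x$ and asks for a maximizer of $v_i(S)-q(S)$, where $q(S)=\sum_{x\in S}q_x$. Unavailable units have infinite price. In running-time statements, values have polynomial bit length. A mechanism is *universally truthful* if truthful reporting is a dominant strategy for every outcome of its coins.

In Sections IV and V, all valuations are type-wise subadditive. We put
$$c_k=(2^k-1)/k\ge1,\qquad \rho_k=2^kc_k.$$

## IV. Deciding Mobile Users' Bids

### A. The Tree Bid

Suppose a user faces a random price vector $P\in\mathbb R_{\ge0}^M$ with arbitrary correlations. A *tree bid against $P$* is a random vector $b$ formed as follows.

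1. Order the $k$ types uniformly at random.
2. For the type in position $j$, draw $2^{k-j}$ fresh independent copies of $P$.
3. For each unit $x$ of that type, let $b_x$ be its largest price among these copies.

The expected number of copies used for a given unit is $\frac1k\sum_j2^{k-j}=c_k$. Hence
$$\mathbb E\,b_x\le c_k\,\mathbb E\,P_x.\tag{3}$$

**Lemma 2.** *If $b$ is a tree bid against $P$, drawn independently of $P$, then every $S\subseteq M$ satisfies*
$$\mathbb E\,v(\{x\in S:b_x\ge P_x\})\ge2^{-k}v(S).$$

*Proof.* Condition on the order and number the types accordingly. Place independent copies $P^a$ of $P$ at the leaves $a\in\{0,1\}^k$ of a binary tree. For a node $u$, let $P^u$ be the coordinatewise maximum over the leaves below it, and let $u'$ be its sibling. For $u$ at depth $j\ge1$, define
$$X_u=\{x\in S\cap M_j:P^u_x\le P^{u'}_x\}.$$
Since $X_u\cup X_{u'}=S\cap M_j$, these sets form a split of $S$.

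Fix a leaf $a$. For $x\in M_j$, put $b^a_x=P^{u'}_x$ with $u=a_1\cdots a_j$. The sibling subtrees along the path to $a$ are disjoint, avoid $a$, and have $2^{k-1},\dots,1$ leaves. Thus $(P^a,b^a)$ has the same law as $(P,b)$.

If $x\in X_u$ and $u$ is a prefix of $a$, then $P^a_x\le P^u_x\le b^a_x$. Lemma 1 and monotonicity give
$$v(S)\le\sum_a v(\{x\in S:b^a_x\ge P^a_x\}).$$
Taking expectations proves the claim. ∎

### B. Equilibrium Analysis

In simultaneous first-price auctions, each unit goes to a highest bidder, who pays its bid. Ties are broken arbitrarily.

**Theorem 1.** *Suppose the users' valuations are independent and $\mathbb E\,\mathrm{OPT}<\infty$. Every Bayes–Nash equilibrium, pure or mixed, has expected welfare at least $\mathbb E\,\mathrm{OPT}/\rho_k$.*

*Proof.* Let $\mu_x$ be the expected price of unit $x$. Let $\mathrm{Rev}=\sum_x\mu_x$, and let $\mathrm{Ut}$ be the total expected utility. Users can bid zero, so $\mathrm{Ut}\ge0$ and $\mathrm{Rev}$ is finite.

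Fix $i$, and let $P_x$ be the highest bid of the other users on $x$. Then $P$ is independent of $v_i$, and $\mathbb E P_x\le\mu_x$.

Consider the following deviation. User $i$ samples fresh valuations for the others and lets $S$ be its bundle in the resulting optimal allocation. It draws a tree bid $b$ against $P$. It bids $b_x+\eta$ on $S$, where $\eta>0$, and zero elsewhere.

The pair $(v_i,S)$ has the law of $(v_i,O_i)$ and is independent of $P$. Apply Lemma 2 and (3) conditionally on this pair, and let $\eta\to0$. The equilibrium utility of $i$ is then at least
$$2^{-k}\,\mathbb E\,v_i(O_i)-c_k\sum_x\Pr[x\in O_i]\,\mu_x.$$
Summing over $i$ gives $\mathrm{Ut}+c_k\mathrm{Rev}\ge2^{-k}\mathbb E\,\mathrm{OPT}$. The left side is at most $c_k$ times the expected welfare. ∎

## V. Auction Mechanisms Between the BS and Mobile Users

### A. Problem Formulation

We first ignore incentives. The linear relaxation of winner selection is
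$$\mathrm{LP}=\max\Big\{\sum_{i,S}y_{iS}v_i(S):\ \sum_Sy_{iS}\le1\ \ \forall i,\quad \sum_{i}\sum_{S\ni x}y_{iS}\le1\ \ \forall x,\quad y\ge0\Big\}.$$
Clearly $\mathrm{LP}\ge\mathrm{OPT}$. For arbitrary valuations, an optimal solution with polynomial support can be computed in polynomial time from demand queries [19].

### B. Approximation Algorithm Design

Fix $\epsilon\in(0,1)$ and put $\lambda=(1-\epsilon)/c_k$. A *request* $S_i$ of user $i$ equals $S$ with probability $\lambda y_{iS}$ and is empty with the remaining probability.

We define the laws of random vectors $P^{(0)},P^{(1)},\dots$ recursively, starting from $P^{(0)}=0$. A *stage-$(d+1)$ score* of user $i$ is the vector
$$s_{ix}=\mathbf 1[x\in S_i]\,(1+b_{ix}),$$
where $S_i$ is a request and $b_i$ is an independent tree bid against $P^{(d)}$. The vector $P^{(d+1)}$ is the coordinatewise maximum of independent stage-$(d+1)$ scores of all users.

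**Algorithm 1: Winner selection**

1. Solve the relaxation, and set $D=\lceil\epsilon^{-1}\ln(2^km/\epsilon)\rceil$.
2. Draw an independent stage-$(D+1)$ score for each user.
3. Give each unit to the user, if there is one, whose score for it is positive and strictly largest.

### C. Approximation Ratio Analysis

**Lemma 3.** *For every $d\ge0$, the vectors $P^{(d+1)}$ and $P^{(d)}$ can be coupled so that each coordinate differs with probability at most $(1-\epsilon)^d$.*

*Proof.* The case $d=0$ is trivial. Given the coupling for $d$, generate $P^{(d+2)}$ and $P^{(d+1)}$ from the same requests and type orders. For each sample in a tree bid, use an independent coupled pair $(P^{(d+1)},P^{(d)})$.

The outputs can differ at $x$ only if some user requests $x$ and one of the pairs it uses for $x$ differs at $x$. The expected number of pairs used for $x$ by users who request it is at most $\lambda c_k=1-\epsilon$. The pairs are independent of the requests and orders, so a union bound completes the induction. ∎

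**Theorem 2.** *Algorithm 1 has expected welfare at least $(1-\epsilon)^2\,\mathrm{LP}/\rho_k$. With demand queries, its expected running time is polynomial in $N$, $m$ and $1/\epsilon$. In particular, the integrality gap is at most $\rho_k$.*

*Proof.* Fix user $i$, with request $S_i$ and tree bid $b_i$. Let $P'$ be the maximum of the other users' scores and an independent copy of user $i$'s score. Then $P'$ has the law of $P^{(D+1)}$ and is independent of $(S_i,b_i)$.

By Lemma 3, we can adjoin a vector $P$ with the law of $P^{(D)}$, keeping $(P,P')$ independent of $(S_i,b_i)$, so that
$$\Pr[P\ne P']\le m(1-\epsilon)^D\le\epsilon2^{-k}.$$
When $P=P'$, user $i$ wins every $x\in S_i$ with $b_{ix}\ge P_x$. By Lemma 2, its expected value given $S_i$ is at least $(2^{-k}-\epsilon2^{-k})v_i(S_i)$. Since $\sum_i\mathbb E\,v_i(S_i)=\lambda\,\mathrm{LP}$, the welfare bound follows. Letting $\epsilon\to0$ bounds the integrality gap.

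For the running time, generate only the coordinates that are needed. To sample stage-$d$ scores on a set $U$, first draw all requests and type orders. Then, for each $i$ and $j$, recursively sample the required copies of $P^{(d-1)}$ on $U\cap S_i\cap M_j$, skipping empty sets.

The sets passed to these calls have expected total size at most $\lambda c_k|U|=(1-\epsilon)|U|$. Starting from $U=M$, the expected number of calls is therefore at most $m/\epsilon$. Each call takes polynomial time apart from its recursive calls. ∎

The exponential dependence on $k$ is necessary.

**Theorem 3.** *Fix $k$ and $\epsilon\in(0,1)$, and let each type have $m/k$ units. For some constant number of users, every randomized protocol that guarantees expected welfare $\mathrm{OPT}/(2^k-\epsilon)$ uses $2^{\Omega(m)}$ bits.*

*Proof.* We use the following result [20]. Suppose $N$ players hold sets $I_1,\dots,I_N\subseteq[t]$. Distinguishing pairwise disjoint sets from sets with a common element, with bounded error, requires $\Omega(t/N^2)$ bits.

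Choose $N\ge2$ with $N2^k/(2^k-\epsilon)\ge N+2^k$. For each $s\in[t]$, assign every unit independently to a uniformly random user. Let $A^s_{ij}$ be the units of type $j$ assigned to user $i$.

For $s\ne s'$ and $i\ne i'$, the sets $A^s_{ij}$ and $A^{s'}_{i'j}$ are disjoint with probability at most $e^{-m/(kN^2)}$. There are at most $kN^2t^2$ such pairs. Hence, for some $t=2^{\Omega(m)}$, we can fix assignments in which all these pairs intersect.

Put $v_i(\emptyset)=0$, and for $S\neq\emptyset$ put
$$v_i(S)=2^{\kappa_i(S)},\qquad \kappa_i(S)=\max_{s\in I_i}|\{j:A^s_{ij}\subseteq S\}|,$$
where $\kappa_i=0$ if $I_i$ is empty. Changing $S$ within one type changes $\kappa_i$ by at most one. This gives (1) when $A$ and $B$ are nonempty, and otherwise (1) is trivial.

If the sets $I_i$ have a common element, then $\mathrm{OPT}=N2^k$. If they are pairwise disjoint, then in any allocation each type counts towards $\kappa_i(S_i)$ for at most one user. Thus $\sum_i\kappa_i(S_i)\le k$, and the welfare is at most $N-1+2^k$.

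In the first case, the protocol's welfare has mean at least $N+2^k$ and never exceeds $N2^k$. It therefore exceeds $N-1+2^k$ with probability at least $1/(N2^k)$. Repeat the protocol a constant number of times, with the users announcing their values after each run. This distinguishes the two cases. ∎

### D. Payment

We do not claim that Algorithm 1 admits truthful payments. For truthfulness we use a different allocation rule, which learns a price for each unit.

Let $L=2^\beta$ be the least power of two with $L\ge\log_2m+2$, and set
$$w=2\cdot4^k,\qquad R=2w^2\beta.$$
For fixed $k$, we have $R=O(\log\log m)$.

**Algorithm 2: Truthful auction**

1. With probability $1/2$, sell $M$ as one bundle in a second-price auction and stop.
2. Otherwise, label the users independently. Label 0 has probability $1/2$, and each label in $[R]$ has probability $1/(2R)$. Draw $r^*\in[R]$ uniformly.
3. Let $\psi$ be the largest value for $M$ reported by a user with label 0. If there is no such user, or if $\psi=0$, stop. Let *level* $\ell$ have price $\pi(\ell)=2^{\ell+1-L}\psi$.
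4. Give each unit a record $H=0$, an exponent $e=\beta$ and a counter $z=0$.
5. In each round $r=1,\dots,r^*$, do the following.
   - Make all units available. Offer each at the level $\ell$ that is the least multiple of $2^e$ greater than $H$.
   - In index order, the users with label $r$ tentatively take a demanded bundle of the remaining units.
   - For each unit taken at a level $\ell<L$, set $H\leftarrow\ell$, $e\leftarrow e+1$ and $z\leftarrow0$.
   - For every other unit, increase $z$ by one. If now $z=w$ and $e>0$, set $e\leftarrow e-1$ and $z\leftarrow0$.
6. Only round $r^*$ is binding. Its users receive their bundles at the posted prices. All others receive and pay nothing.

Note that $\pi(1)\le\psi/m$ and $\pi(L)=2\psi$. The record always satisfies $H<L$. At exponent $\beta$ the level is therefore $L$, so $e$ never exceeds $\beta$.

### E. Properties

For the analysis, imagine that all $R$ rounds are run. Let $H^*$ be a unit's final record. Call a round *good* for the unit if the unit is not taken and its level is at most $H^*+1$. The next lemma makes no assumption about demand, so complementarity does not affect it.

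**Lemma 4.** *If a unit is never taken at level $L$, then at most $4^{-k}R$ rounds are not good for it.*

*Proof.* Each time the unit is taken, its exponent increases. The exponent starts at its maximum, and each decrease uses $w$ rounds. Hence the unit is taken at most $R/w$ times.

It remains to count rounds with level above $H^*+1$. These have $e\ge1$. Fix such an $e$, and let $A$ be the multiple of $2^e$ with $A\le H^*<A+2^e$. At exponent $e$, if $H<A$, the level is at most $A\le H^*$. So only stays at exponent $e$ with $H\ge A$ matter.

During such a stay, the level is $A+2^e>H^*$, so the unit is not taken. The stay lasts at most $w$ rounds and ends with a decrease, unless the run ends first.

A later return to exponent $e$ requires the unit to be taken at exponent $e-1$. The level at that moment is a multiple of $2^{e-1}$ in $(A,H^*]$, so it equals $A+2^{e-1}$. Records strictly increase, so this happens at most once. Each exponent thus contributes at most $2w$ rounds.

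The total is at most $R/w+2w\beta=2R/w=4^{-k}R$. ∎

Different units can be good in different rounds, and there may be no round in which a whole desired bundle is good. The next lemma shows that a typical round still offers enough value.

**Lemma 5.** *Let $G_1,\dots,G_R\subseteq M$, with each unit missing from at most $4^{-k}R$ of these sets. Let $q\in\mathbb R^M_{\ge0}$ and $U(G)=\max_{Y\subseteq G}(v(Y)-q(Y))$. Then every $S\subseteq M$ satisfies*
$$\frac1R\sum_{r=1}^RU(G_r)\ge\frac12\Big(\frac{v(S)}{(2R)^k}-q(S)\Big).$$

*Proof.* We define random sets $Z_t$. Let $Z_0=G_r$ for a uniform $r$. To form $Z_{t+1}$, take independent copies $Z^a$ of $Z_t$, indexed by $a\in\{0,1\}^k$. A unit $x\in M_j$ belongs to $Z_{t+1}$ if there is a bit $\xi$ such that $x\in Z^a$ for all $a$ with $a_j=\xi$. Call such a bit a *witness* for $x$.

*Step 1: the sets soon contain every unit.* Let $f_t=\max_x\Pr[x\notin Z_t]$. A unit of type $j$ is missing from $Z_{t+1}$ only if some copy with $a_j=0$ misses it and some copy with $a_j=1$ misses it. These two events are independent, so
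$$f_{t+1}\le(2^{k-1}f_t)^2.$$
Since $4^{k-1}f_0\le1/4$, induction gives $4^{k-1}f_t\le4^{-2^t}$.

Choose $\tau$ with $R\le2^\tau<2R$. Two units of the same type that lie in exactly the same sets $G_r$ are always both in $Z_\tau$ or both outside it. There are at most $k2^R$ such classes of units, however large $m$ is. Therefore
$$\Pr[Z_\tau\ne M]\le k2^R\cdot4^{1-k}4^{-R}\le\tfrac12.$$

*Step 2: each step costs at most a factor $2^k$ in value.* Put
$$U_t(G)=\max_{Y\subseteq G}\big(2^{-kt}v(Y)-q(Y)\big)\ge0.$$
Given $Y\subseteq Z_{t+1}$, choose a witness for each of its units. This partitions $Y\cap M_j$ into $Y_{j,0}$ and $Y_{j,1}$. The sets $Y^a=\bigcup_jY_{j,a_j}$ are the leaves of a split of $Y$, and $Y^a\subseteq Z^a$. By Lemma 1 and $q(Y^a)\le q(Y)$,
$$2^{-k(t+1)}v(Y)-q(Y)\le2^{-k}\sum_a\big(2^{-kt}v(Y^a)-q(Y^a)\big)\le2^{-k}\sum_aU_t(Z^a).$$
Maximizing over $Y$ and taking expectations gives $\mathbb E\,U_{t+1}(Z_{t+1})\le\mathbb E\,U_t(Z_t)$.

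The two steps give $\mathbb E\,U(Z_0)\ge\mathbb E\,U_\tau(Z_\tau)\ge\frac12U_\tau(M)$. Taking $Y=S$ in $U_\tau(M)$ proves the claim. ∎

**Theorem 4.** *For fixed $k$, Algorithm 2 is universally truthful and individually rational. It runs in polynomial time and asks each user at most one value or demand query. Its expected welfare is at least*
$$\frac{\mathrm{OPT}}{8(2R)^{k+1}}=\Omega\Big(\frac{\mathrm{OPT}}{(\log\log m)^{k+1}}\Big).$$

*Proof.* *Incentives and efficiency.* Fix the coins. The second-price auction is truthful and individually rational. In the other branch, a user whose label differs from $r^*$ has utility zero whatever it reports. A user with label $r^*$ chooses from a menu that it cannot influence, and the menu includes the empty bundle. The query and time bounds are immediate from the description.

*Conditioning.* Let user $i_0$ attain $\Psi=\max_iv_i(M)$. We may assume $\Psi>0$. Condition on the event that the second branch is used and $i_0$ has label 0, which has probability $1/4$. Then $\psi=\Psi$, and no unit is taken at the price $\pi(L)=2\Psi$. Let $\mathrm{Ut}$ and $\mathrm{Rev}$ be the conditional expected total utility and revenue.

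*Revenue.* Put $q_x=\pi(H_x^*+1)$. If $H_x^*=0$, then $q_x\le\Psi/m$. Otherwise $x$ was taken in some round at price $q_x/2$. The binding round is uniform and independent of the labels, so
$$\mathbb E\,q(M)\le2R\cdot\mathrm{Rev}+\Psi.\tag{4}$$

*Utility.* Fix $i\ne i_0$ and the labels of all other users. Consider the run in which $i$ has label 0. Let $q^i$ be its vector $q$, and let $G_r$ be the set of units for which its round $r$ is good.

Suppose instead that $i$ has label $r$ and that $r^*=r$. This has probability $1/(2R^2)$. The value of $\psi$ is unchanged, so the two runs agree until $i$ is approached. At that moment, every $x\in G_r$ is available at a price of at most $q^i_x$. Sum over $r$ and apply Lemmas 4 and 5 with $S=O_i$. The expected utility of $i$, given the other labels, is at least
$$\frac1{4R}\Big(\frac{v_i(O_i)}{(2R)^k}-q^i(O_i)\Big).$$

Label 0 has probability $1/2$, so $\mathbb E\,q^i(O_i)\le2\,\mathbb E\,q(O_i)$. Summing over $i\ne i_0$ and using (4),
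$$4R\cdot\mathrm{Ut}\ge\frac{\mathrm{OPT}-\Psi}{(2R)^k}-4R\cdot\mathrm{Rev}-2\Psi.$$
Hence $4R(\mathrm{Ut}+\mathrm{Rev})\ge\mathrm{OPT}/(2R)^k-3\Psi$.

*Total.* The second-price auction has welfare $\Psi$. The unconditional expected welfare is therefore at least
$$\frac\Psi2+\frac1{16R}\Big(\frac{\mathrm{OPT}}{(2R)^k}-3\Psi\Big)\ge\frac{\mathrm{OPT}}{8(2R)^{k+1}}.\qquad∎$$

Neither the first-price auctions nor Algorithm 2 refers to the partition into types, and Lemmas 2 and 5 are applied to one user at a time. Theorems 1 and 4 therefore also hold when each user has its own private partition into $k$ types.

## VI. Results for Federated Learning with a Deadline

We return to the latency and energy model of [1], with $k=2$. User $i$ has a finite set of operating points $\theta$. Each specifies a local accuracy, a CPU frequency and a transmit power $p$. These determine the BS's satisfaction $\chi(\theta)$, the number of global rounds $I(\theta)$, and the total computing time $T_i(\theta)$ and energy $E_i(\theta)$.

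For model updates of size $\sigma$, let $v_i^\sigma(S)$ be the largest value of
$$\chi(\theta)-E_i(\theta)-\frac{I(\theta)\,p\,\sigma}{\mathrm{rate}_i(p;S)}\quad\text{subject to}\quad T_i(\theta)+\frac{I(\theta)\,\sigma}{\mathrm{rate}_i(p;S)}\le T_{\max}.$$
A zero rate is infeasible. We set $v_i^\sigma(S)=0$ if no feasible point has positive value. Write $\mathrm{OPT}(\sigma)$ for the optimal welfare.

The valuation $v_i^\sigma$ need not be type-wise subadditive. For example, a user may need all of a given set of sub-channels to meet the deadline. We therefore compare against a benchmark with larger updates.

**Corollary 1.** *Let the users have valuations $v_i^\sigma$.*

*(a) Suppose every $\mathrm{rate}_i(p;\cdot)$ is type-wise subadditive, the users' private parameters are independent, and $\mathbb E\,\mathrm{OPT}(\sigma)<\infty$. Every Bayes–Nash equilibrium of the first-price auctions has expected welfare at least $\mathbb E\,\mathrm{OPT}(4\sigma)/6$.*

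*(b) For the rate (2), Algorithm 2 is universally truthful and individually rational, and its expected welfare is $\Omega(\mathrm{OPT}(4\sigma/3)/\log\log m)$.*

*Proof.* (a) Fix a split of $S$ and an operating point. By Lemma 1, some leaf has at least a quarter of the rate of $S$. Time and energy depend on the bundle and on $\sigma$ only through $\sigma/\mathrm{rate}$. Hence
$$v_i^{4\sigma}(S)\le\sum_av_i^\sigma(X(a)).$$
Use this inequality in place of Lemma 1 in the proof of Lemma 2. The proof of Theorem 1 then applies with $(O_i)$ optimal for size $4\sigma$.

(b) The incentive argument of Theorem 4 holds for all valuations. For welfare, fix $S$ with $v_i^{4\sigma/3}(S)>0$. Take an optimal operating point for this value and optimal powers in (2).

Divide the rate of each sub-channel $x\in S$ among the antennas $y\in S$ in proportion to $h_{ixy}$. This gives weights $\omega_{xy}\ge0$ with sum $\mathrm{rate}_i(p;S)$. By concavity of the logarithm, $\mathrm{rate}_i(p;Y)\ge\sum_{x,y\in Y}\omega_{xy}$ for every $Y\subseteq S$.

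By Lemma 4, each pair $\{x,y\}$ lies in $G_r$ in at least $7/8$ of the rounds. By Markov's inequality, $S\cap G_r$ retains at least $3/4$ of the rate in at least half of the rounds. Define $U$ from $v_i^\sigma$ as in Lemma 5. Since $U\ge0$,
$$\frac1R\sum_rU(G_r)\ge\frac12\big(v_i^{4\sigma/3}(S)-q(S)\big).$$
This also holds trivially when $v_i^{4\sigma/3}(S)=0$. Use it in place of Lemma 5 in the proof of Theorem 4, with $(O_i)$ optimal for size $4\sigma/3$. Since $v_{i_0}^{4\sigma/3}(O_{i_0})\le\Psi$, the expected welfare is at least $\mathrm{OPT}(4\sigma/3)/(16R)$. ∎

## VII. Conclusion

For a fixed number of resource types, subadditivity within each type gives constant-factor welfare, both algorithmically with demand queries and in first-price equilibria with independent valuations. It also gives a truthful $O((\log\log m)^{k+1})$-approximation. No restriction on complementarity across types is needed.

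The constants in the truthful mechanism are large, so that result is asymptotic, and we report no simulations. Two questions remain open here: where the optimal ratio for two types lies between 4 and 6, and whether the exponent of $\log\log m$ for truthful mechanisms must grow with $k$.

## References

[1] T. H. T. Le, N. H. Tran, Y. K. Tun, M. N. H. Nguyen, Z. Han, and C. S. Hong, "An incentive mechanism for federated learning in wireless cellular network: An auction approach," arXiv:2009.10269, 2020.

[2] N. Nisan, "The communication complexity of approximate set packing and covering," *ICALP*, 2002.

[3] S. Dobzinski, N. Nisan, and M. Schapira, "Truthful randomized mechanisms for combinatorial auctions," *STOC*, 2006.

[4] P. Krysta, O. Telelis, and C. Ventre, "Mechanisms for multi-unit combinatorial auctions with a few distinct goods," *J. Artif. Intell. Res.*, vol. 53, 2015.

[5] U. Feige, "On maximizing welfare when utility functions are subadditive," *SIAM J. Comput.*, vol. 39, 2009.

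[6] S. Dobzinski, N. Nisan, and M. Schapira, "Approximation algorithms for combinatorial auctions with complement-free bidders," *Math. Oper. Res.*, vol. 35, 2010.

[7] M. Feldman, H. Fu, N. Gravin, and B. Lucier, "Simultaneous auctions are (almost) efficient," *STOC*, 2013.

[8] S. Assadi, T. Kesselheim, and S. Singla, "Improved truthful mechanisms for subadditive combinatorial auctions: Breaking the logarithmic barrier," *SODA*, 2021.

[9] A. Rubinstein and S. Singla, "Improved combinatorial auctions with and without samples," arXiv:2610.17517, 2026.

[10] N. Sun and Z. Yang, "Equilibria and indivisibilities: Gross substitutes and complements," *Econometrica*, vol. 74, 2006.

[11] I. Abraham, M. Babaioff, S. Dughmi, and T. Roughgarden, "Combinatorial auctions with restricted complements," *EC*, 2012.

[12] U. Feige, M. Feldman, N. Immorlica, R. Izsak, B. Lucier, and V. Syrgkanis, "A unifying hierarchy of valuations with complements and substitutes," *AAAI*, 2015.

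[13] W. Chen, S.-H. Teng, and H. Zhang, "Capturing complementarity in set functions by going beyond submodularity/subadditivity," arXiv:1805.04436, 2018.

[14] J. Correa and A. Cristi, "A constant factor prophet inequality for online combinatorial auctions," *STOC*, 2023.

[15] C. MacRury, R. Neogi, K. Pashkovich, S. Singla, S. M. Sundaram, and C. Swamy, "Efficient algorithms for online subadditive combinatorial allocations," arXiv:2610.09050, 2026.

[16] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, 1994.

[17] L. G. Valiant, "Short monotone formulae for the majority function," *J. Algorithms*, vol. 5, 1984.

[18] M. Karchmer and A. Wigderson, "Monotone circuits for connectivity require super-logarithmic depth," *SIAM J. Discrete Math.*, vol. 3, 1990.

[19] L. Blumrosen and N. Nisan, "On the computational power of demand queries," *SIAM J. Comput.*, vol. 39, 2009.

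[20] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.
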